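# Sharp Efficiency Bounds for Demand Response with Linear Supply Function Bidding

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the efficiency loss when three or more customers with convex costs bid linear supply functions to cover an inelastic deficit. Let $s$ be the largest share of the deficit served by one customer at the competitive equilibrium. For $s<1/2$, Li, Chen and Dahleh bounded the ratio of the Nash cost to the minimum cost by $1+s/(1-2s)$. For $s\le1/2$ we prove the smaller bound $1+s/(\sqrt{1-2s}+\theta^{-1/2})^2$, where $\theta$ is the largest equilibrium cost elasticity of a customer who withholds supply. This is best possible for every such $s$ and $\theta$. For $1/2\le s<1$ and costs of degree at most $m$, such as polynomials of that degree with nonnegative coefficients, we show that the worst ratio is exactly $(m+2)2^{-m-1}(s^{1-m}+(1-s)^{1-m})$. For purely quadratic costs we determine the worst ratio for every $s<1$.**

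***Index Terms*— Demand response, Supply function bidding, Nash equilibrium, Efficiency loss, Market share.**

## I. Introduction

A utility company that is short of power can pay its customers to shed load. In linear supply function bidding, each customer reports one number, the load it will shed per unit of price, and a uniform price clears the market. Large customers can raise this price by withholding supply, which moves load shedding to customers with higher costs. We ask how much the total cost can rise as a result.

Supply function competition was analyzed by Klemperer and Meyer [2]. Johari and Tsitsiklis [3] bounded the efficiency loss for a nonlinear one-parameter family of bids, and [4], [5], [6] extended that approach to capacity and network constraints. For linear bids and general convex costs, the reference result is Theorem 5 of Li, Chen and Dahleh [1]. If the largest competitive share $s$ is below $1/2$, then the Nash cost $C^*$ and the minimum cost $\bar C$ satisfy

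$$C^*/\bar C\le 1+\frac{s}{1-2s}.\tag{1}$$

Later work on linear bids adds a transmission network [7] or restores efficiency through taxes and subsidies [8]. Correa, Figueroa, Lederman and Stier-Moses [9] study a markup game among producers with proportional cost functions. For purely quadratic costs their game coincides with ours, and there they obtain an almost tight bound.

Our results are the following.

- For all convex costs and $s\le1/2$, we give a tight bound in terms of $s$ and an equilibrium elasticity that is always finite. It is strictly smaller than (1) in every market where (1) applies.
- For costs of degree at most $m$, which need not be proportional, we bound the loss for all $s<1$. This covers markets with a dominant customer, where (1) says nothing. The bound is tight when $s\ge1/2$ or $1/s$ is an integer.
- For convex costs and each vector of competitive shares below $1/2$, we find the exact worst cost ratio and the extreme price ratios.
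- For purely quadratic costs, we replace the almost tight bound of [9] by an exact formula for every $s<1$.

Our upper bounds adapt the variational inequality method used for selfish routing [10], [11], whereas [1] compares values of a modified objective function. Worst cases with a few large participants and many small ones are familiar from [12].

Section II recalls the model. Section III proves the general bounds and their tightness. Section IV treats quadratic costs, with one calculation left to the Appendix. Section V compares the bounds numerically.

## II. System Model

There are $n\ge3$ customers. We measure load as a fraction of the deficit, so the deficit is $1$; this changes no cost or price ratio. An *allocation* is a nonnegative vector whose entries sum to $1$. As in [1], each cost function $C_i$ is continuously differentiable, convex and strictly increasing, with $C_i(0)=0$. These assumptions hold throughout.

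Customer $i$ bids $b_i\ge0$. The price is $p=1/\sum_jb_j$, and customer $i$ sheds $b_ip$ and earns $b_ip^2-C_i(b_ip)$. The all-zero profile is rejected. Define the increasing function

$$g(z)=\frac{1-z}{1-2z}=1+\frac{z}{1-2z},\qquad 0\le z<\tfrac12 .$$

### A. The two equilibria

We use two facts from [1, Theorems 1 and 3 and their proofs]. First, an allocation $x$ and a price $\bar p$ form a competitive equilibrium if and only if

$$C_i'(x_i)\ge\bar p\quad\text{for all } i,\text{ with equality if }x_i>0.\tag{2}$$

Such a pair exists, and $x$ minimizes the total cost. Second, the bidding game has a unique Nash equilibrium. Its allocation $q$ and price $p^*$ are characterized by $q_i<1/2$ and

$$g(q_i)C_i'(q_i)\ge p^*\quad\text{for all } i,\text{ with equality if }q_i>0.\tag{3}$$

Both prices are positive. If $x$ is not unique, we fix any choice and regard it as part of the market. Write

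$$\bar C=\sum_iC_i(x_i),\quad C^*=\sum_iC_i(q_i),\quad s=\max_ix_i,\quad\sigma=\min_ix_i .$$

Customer $i$ *withholds* if $q_i<x_i$.

### B. The degree of a cost function

**Definition 1** *For real $m\ge1$, a cost function $C$ has degree at most $m$ if $C'(z)/z^{m-1}$ is nonincreasing on $(0,1]$.*

Polynomials of degree at most $m$ with nonnegative coefficients qualify. In particular, the costs $az+hz^2$ simulated in [1] have degree at most $2$.

For $u>0$, the definition gives $C'(z)\le C'(u)(z/u)^{m-1}$ when $z\ge u$, and the reverse inequality when $z\le u$. Integrating from $u$ to any $v\in[0,1]$ yields

$$C(v)-C(u)\le\frac{uC'(u)}{m}\big((v/u)^m-1\big).\tag{4}$$

Taking $v=0$ gives

$$uC'(u)\le mC(u).\tag{5}$$

## III. Efficiency Loss of the Nash Equilibrium

Our bounds are expressed through

$$\Lambda_m(s)=\begin{cases}1+\dfrac{s}{\big(\sqrt{1-2s}+m^{-1/2}\big)^2},&0<s\le\frac12,\\[3mm]\dfrac{m+2}{2^{m+1}}\big(s^{1-m}+(1-s)^{1-m}\big),&\frac12\le s<1.\end{cases}$$

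The function is nondecreasing in $s$, and both expressions equal $1+m/2$ at $s=1/2$. We begin with an example that will turn out to be a worst case.

### A. A special case with two large customers

A *fringe of mass $u$ at price $P$* is a group of $L>2u$ customers with linear costs of slope $P/g(u/L)$. Each satisfies (3) at price $P$ by shedding $u/L$, and their total cost is then $uP/g(u/L)$. If the slope exceeds $1$, they shed nothing at the competitive price $1$.

Fix $n\ge3$, $m\ge1$ and $s\in[1/2,1)$. Let $x_1=s$, $x_2=1-s$, and $C_i'(z)=(z/x_i)^{m-1}$ for $i=1,2$. For large $P$, define $q_1,q_2\in(0,1/2)$ by $g(q_i)C_i'(q_i)=P$. Let the other $n-2$ customers be a fringe of mass $u=1-q_1-q_2$ at price $P$.

As $P\to\infty$, we have $q_1,q_2\to1/2$ and $u\to0$. So for large $P$, condition (2) holds with $\bar p=1$, condition (3) holds with $p^*=P$, and $\bar C=1/m$. For $i=1,2$,

$$P\big(\tfrac12-q_i\big)=\tfrac12(1-q_i)C_i'(q_i)\to\tfrac14C_i'(\tfrac12)=\tfrac m2C_i(\tfrac12).$$

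The cost of the fringe tends to the sum of these two limits. Therefore

$$C^*/\bar C\to m\big(1+\tfrac m2\big)\big(C_1(\tfrac12)+C_2(\tfrac12)\big)=\Lambda_m(s).\tag{6}$$

The price diverges in this example, but the cost does not.

### B. General characterization

**Lemma 1** *We have $p^*>\bar p$ and $p^*\ge g(\sigma)\bar p$. If $s<1/2$, then $p^*\le g(s)\bar p$. Every customer who withholds has $q_i>0$.*

*Proof:* Since $x$ and $q$ are allocations, some $i$ has $q_i\ge x_i$ and $q_i>0$. Then $p^*=g(q_i)C_i'(q_i)\ge g(q_i)\bar p$, which gives both lower bounds.

Any $k$ with $x_k\ge q_k$ and $x_k>0$ satisfies

$$\bar p<p^*\le g(q_k)C_k'(q_k)\le g(q_k)\bar p .$$

Such a $k$ exists, which gives the upper bound. The same inequalities force $q_k>0$, which proves the last claim. ∎

We can therefore define

$$\theta=\max_{i:\,q_i<x_i}\frac{q_iC_i'(q_i)}{C_i(q_i)},$$

with $\theta=1$ if nobody withholds. This number is finite, and it is at least $1$ by convexity.

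**Lemma 2** *Let $y$ be an allocation with $\max_iy_i\le r\le1/2$, and let $m\ge1$. If $q_iC_i'(q_i)\le mC_i(q_i)$ whenever $q_i<y_i$, then $C^*\le\Lambda_m(r)\sum_iC_i(y_i)$.*

*Proof:* Convexity and $\sum_i(y_i-q_i)=0$ give

$$C^*-\sum_iC_i(y_i)\le\sum_i(y_i-q_i)\big(p^*-C_i'(q_i)\big).$$

If $q_i>y_i$, then $p^*=g(q_i)C_i'(q_i)\ge C_i'(q_i)$, so the $i$th term is nonpositive. If $q_i<y_i$, then by (3) it is at most

$$(y_i-q_i)\frac{q_i}{1-2q_i}C_i'(q_i),$$

which vanishes for $q_i=0$. For $0<q_i<y_i$, we also have

$$C_i(y_i)\ge C_i(q_i)+(y_i-q_i)C_i'(q_i)\ge(q_i/m+y_i-q_i)C_i'(q_i).$$

So the $i$th term is at most $\varphi(q_i,y_i)C_i(y_i)$, where, with $z=(v-t)/t$,

$$\varphi(t,v):=\frac{t(v-t)}{(1-2t)(t/m+v-t)}=\frac{vz}{(z+1-2v)(z+1/m)}.$$

As $t$ ranges over $(0,v)$, $z$ ranges over $(0,\infty)$. The infimum of $z+(1-2v)/(mz)$ over this range is $2\sqrt{(1-2v)/m}$. Hence

$$\sup_{0<t<v}\varphi(t,v)=\Lambda_m(v)-1,\qquad0<v\le\tfrac12.\tag{7}$$

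Since $\Lambda_m(y_i)\le\Lambda_m(r)$, summing over $i$ completes the proof. ∎

**Theorem 1** *The following hold in every market.*

1) *If $s\le1/2$, then $C^*\le\Lambda_\theta(s)\,\bar C$.*
2) *If all costs have degree at most $m$ and $s<1$, then $C^*\le\Lambda_m(s)\,\bar C$.*
3) *If $s<1/2$, then $g(\sigma)\le p^*/\bar p\le g(s)$ and $C^*\le\dfrac{g(s)}{g(\sigma)}\,\bar C$.*

The three statements compare with (1) as follows.

- Statement 1) needs no new assumption. It is strictly stronger than (1), which is its limit as $\theta\to\infty$.
- Statement 2) needs no knowledge of the Nash equilibrium, and it allows one customer to have a majority of the market.
- Statement 3) accounts for how unequal the shares are. Its cost bound equals (1) when $\sigma=0$ and equals $1$ when all shares agree.

*Proof:* Statement 1) is Lemma 2 with $y=x$, $r=s$ and $m=\theta$. For $s\le1/2$, statement 2) follows from Lemma 2 and (5) in the same way.

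Now let $1/2<s<1$, with $x_1=s$. Put $y_1=1/2$ and $y_i=x_i/(2(1-s))$ for $i\ge2$. This is an allocation with entries at most $1/2$, so Lemma 2 and (5) give

$$C^*\le(1+m/2)\sum_iC_i(y_i).$$

Let

$$K=\sum_{i:\,x_i>0}x_i(y_i/x_i)^m=2^{-m}\big(s^{1-m}+(1-s)^{1-m}\big).$$

Jensen's inequality gives $K\ge1$. By (2) and (5), $\bar p=\sum_ix_iC_i'(x_i)\le m\bar C$. Since $y_i=0$ whenever $x_i=0$, (2) and (4) give

$$\sum_iC_i(y_i)\le\bar C+\frac{\bar p}{m}(K-1)\le K\bar C.$$

As $(1+m/2)K=\Lambda_m(s)$, statement 2) follows.

The price bounds in 3) are in Lemma 1. For the cost bound, let $\delta=\sum_i(x_i-q_i)^+=\sum_i(q_i-x_i)^+$. By convexity and (3),

$$\begin{aligned}C_i(q_i)-C_i(x_i)&\le(q_i-x_i)\,p^*/g(\sigma)&&\text{if }q_i>x_i,\\ C_i(x_i)-C_i(q_i)&\ge(x_i-q_i)\,p^*/g(s)&&\text{if }q_i<x_i.\end{aligned}$$

The second line implies $\delta p^*\le g(s)\bar C$. Thus

$$C^*-\bar C\le\delta p^*\Big(\frac1{g(\sigma)}-\frac1{g(s)}\Big)\le\Big(\frac{g(s)}{g(\sigma)}-1\Big)\bar C.\qquad∎$$

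Lemma 2 also locates the Nash cost within a constant factor, with no condition on the shares.

**Corollary 1** *Suppose all costs have degree at most $m$. Let $\hat C$ be the least cost of an allocation with all entries at most $1/2$. Then $\hat C\le C^*\le(1+m/2)\hat C$.*

*Proof:* The allocation $q$ has entries below $1/2$, so $\hat C\le C^*$. For the other inequality, apply Lemma 2 and (5) to an allocation of cost $\hat C$. ∎

So for a fixed degree, the efficiency loss is large exactly when it is expensive to limit every customer to half of the deficit.

### C. Tightness

**Theorem 2** *Let $m\ge1$.*

1) *For each $s\in(0,1/2]$, the supremum of $C^*/\bar C$ over markets of any size with largest share $s$ and $\theta=m$ is $\Lambda_m(s)$.*
2) *Let $s\in[1/2,1)$, or let $s=1/k$ for an integer $k\ge3$. The supremum of $C^*/\bar C$ over markets of any size with largest share $s$ and costs of degree at most $m$ is $\Lambda_m(s)$. For $s\ge1/2$, this also holds for each fixed $n\ge3$.*
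3) *For each allocation $x$ with $s<1/2$, the supremum of $C^*/\bar C$ over markets with competitive allocation $x$ is $g(s)/g(\sigma)$. Over the same markets, $p^*/\bar p$ has infimum $g(\sigma)$ and supremum $g(s)$.*

*Proof:* By Theorem 1, only examples are needed. For $s\ge1/2$, statement 2) follows from (6).

For $0<t<s\le1/2$, let $H$ be the cost function with $H'(z)=\min\{1,(z/t)^{m-1}\}$. It has degree at most $m$, and $H(t)=t/m$, $H(s)=t/m+s-t$. A customer with cost $H$ satisfies (2) at load $s$ and price $1$. It satisfies (3) at load $t$ and price $g(t)$, where its elasticity is $m$.

If $s=1/k$, take $k$ such customers and a fringe of mass $1-kt$ at price $g(t)$. As the fringe size $L$ grows,

$$\frac{C^*}{\bar C}\to\frac{t/m+(s-t)g(t)}{t/m+s-t}=1+\varphi(t,s).\tag{8}$$

Taking the supremum over $t$ and using (7) proves 2).

For 1), take one customer with cost $H$. Choose an integer $M$ with $v=(1-s)/M<t$, and add $M$ customers with marginal cost $(z/v)^\ell$. Each sheds $v$ at the competitive price $1$. At the Nash price $g(t)$, each sheds the solution $v_\ell\in(v,t)$ of $g(v_\ell)(v_\ell/v)^\ell=g(t)$. As $\ell\to\infty$, we have $v_\ell\to v$, and their costs at both loads tend to $0$.

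For large $\ell$, complete the market with a fringe of mass $1-t-Mv_\ell$ at price $g(t)$. This mass tends to $s-t>0$. Only the first customer withholds, so $\theta=m$. Letting $L,\ell\to\infty$ gives (8) again, and 1) follows.

For 3), the case $\sigma=s$ is immediate from Theorem 1. Otherwise let $x_1=s$ and $x_n=\sigma$, and fix $t\in(\sigma,s)$ different from every $x_i$. For small $\varepsilon>0$, define $q$ by lowering $x_1$ by $\varepsilon$, moving each of $x_2,\dots,x_{n-1}$ toward $t$ by $\varepsilon^2$, and giving the balance to customer $n$. Then $q_n=\sigma+\varepsilon+O(\varepsilon^2)$, and each $q_i$ lies strictly between $x_i$ and $t$.

The values $C_i'(x_i)=1/g(t)$ and $C_i'(q_i)=1/g(q_i)$ are therefore ordered in the same way as $x_i$ and $q_i$. Choose a continuous nondecreasing function $C_i'$ with values in $(0,1]$ through these two points. By making its rises steep, we can ensure that

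$$C_i(\min\{x_i,q_i\})\le\varepsilon^2,\qquad\Big|C_i(x_i)-C_i(q_i)-\frac{x_i-q_i}{g(q_i)}\Big|\le\varepsilon^2 .$$

Now (2) and (3) hold with $\bar p=1/g(t)$ and $p^*=1$. Moreover,

$$\bar C=\varepsilon/g(s)+O(\varepsilon^2),\qquad C^*=\varepsilon/g(\sigma)+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ proves the claim on costs. The price ratio is $g(t)$, and $t$ can be arbitrarily close to $\sigma$ or to $s$. ∎

Neither hypothesis of Theorem 1, statement 2), can be dropped. For $s\ge1/2$ we have $\Lambda_m(s)\ge1+m/2$, so no finite bound covers all convex costs. For $s=1$ the loss is unbounded even with linear costs: give one customer slope $\varepsilon$ and the others slope $1$, so that $\bar C=\varepsilon$ and $C^*>1/2$.

## IV. A Special Case with Quadratic Costs

Suppose now that $C_i(z)=c_iz^2/2$ with $c_i>0$. Let $Q(s)$ be the supremum of $C^*/\bar C$ over such markets, of any size, with largest share $s$. For $s<1/2$ and integers $2\le j\le1/s$, put

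$$T_j=\frac{2s}{1+\sqrt{1-4(j-1)s^2}},\qquad R_j=1+\frac{jT_j^3\big(1-(j-1)T_j\big)}{(1-T_j)(1+T_j)^2}.$$

**Theorem 3** *For purely quadratic costs,*

$$Q(s)=\begin{cases}\max_{2\le j\le1/s}R_j,&0<s<\frac12,\\[1mm]\dfrac{3}{8s(1-s)},&\frac12\le s<1.\end{cases}$$

The proof reduces a market to several equal large customers, one intermediate customer and many negligible ones. That reduction, and the relaxation of the number of large customers used in the Appendix, follow the approach of [9] as we recall it. We do not claim them as new, and the bound of [9] may already be exact at particular values of $s$. Our contribution is to solve the unrelaxed problem for every $s$.

*Proof:* **Reduction.** Scale the costs so that $\bar p=1$. Then $c_i=1/x_i$ and $\bar C=1/2$. Write $P=p^*$. By (3), every $q_i$ is positive and $q_ig(q_i)=Px_i$. For $0\le\tau<1$, define

$$\rho(\tau)=\frac{\tau}{1+\tau},\quad Y(\tau)=\frac{\tau}{1-\tau^2},\quad a(\tau)=\frac{\tau^2}{1-\tau^2},\quad w(\tau)=\frac{\tau^2}{1+\tau}.$$

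Note that $a=Y-\rho$ and $w=\tau\rho=(1-\tau)a$. Write $q_i=\rho(\tau_i)$. Then $g(q_i)=1/(1-\tau_i)$ and $Px_i=Y(\tau_i)$, so

$$P=1+\sum_ia(\tau_i),\qquad\frac{C^*}{\bar C}=\sum_i\frac{q_i^2}{x_i}=P\Big(1-\sum_iw(\tau_i)\Big).\tag{9}$$

For fixed $s$, each $P\ge1$ determines $T\in(0,1)$, an integer $j\ge0$ and $\tau\in[0,T)$ through

$$Y(T)=sP,\qquad P-1=ja(T)+a(\tau).\tag{10}$$

In a market, $T=\max_i\tau_i$, so $j\ge1$. Both $\rho$ and $w$ are concave functions of $a$ that vanish at $0$, because

$$\frac{d\rho}{da}=\frac{(1-\tau)^2}{2\tau}\quad\text{and}\quad\frac{dw}{da}=\beta(\tau):=\frac{(1-\tau)^2(2+\tau)}2$$

are decreasing. The vector with $j$ entries $a(T)$, one entry $a(\tau)$ and otherwise zeros majorizes $(a(\tau_i))_i$. By concavity,

$$C^*/\bar C\le F(P):=P\big(1-jw(T)-w(\tau)\big),\tag{11}$$

and

$$j\rho(T)+\rho(\tau)\le1,\quad\text{or equivalently}\quad js+Y(\tau)/P\le1.\tag{12}$$

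Call $P\ge1$ *admissible* if (12) holds. Since $a/\rho=\tau/(1-\tau)$ is increasing, admissibility implies $P-1\le T/(1-T)$. Together with $Y(T)=sP$, this gives

$$T\le s/(1-s).\tag{13}$$

**The case $s\ge1/2$.** If $j\ge2$, then (12) forces $j=2$, $\tau=0$ and $2\rho(T)=1$, which is impossible. So $j=1$.

Put $r=\rho(T)<1/2$. By (10), $(1-s)P=1-r+a(\tau)$. Hence $Y(T)=sP\ge1-r$, which means $T\ge1/2$ and $1-r\le2/3$. It follows that

$$\begin{aligned}sP\big(\tfrac12-w(T)\big)&=\frac{r(1+r)}2\le\frac38,\\ (1-s)P\big(\tfrac12-w(\tau)\big)&\le\big(\tfrac23+a(\tau)\big)\big(\tfrac12-w(\tau)\big)=\frac{(1+2\tau)(2+\tau^2)}{6(1+\tau)^2}\le\frac38 .\end{aligned}$$

The last inequality is equivalent to $8\tau^3\le1+2\tau+5\tau^2$, which holds on $[0,1]$. Dividing by $s$ and $1-s$ respectively and adding gives $F(P)\le3/(8s(1-s))$.

For tightness, take three customers with shares $s$, $1-s-\varepsilon$ and $\varepsilon$, and let $\varepsilon\to0$. Then $P\to\infty$: along a bounded subsequence, $q_3$ would vanish while $q_1,q_2$ stayed bounded away from $1/2$. Hence $q_1,q_2\to1/2$ and $q_3\to0$. Also

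$$Pq_3=\sum_{i=1}^2P\big(\tfrac12-q_i\big)=\sum_{i=1}^2\frac{q_i(1-q_i)}{2x_i}\to\frac1{8s(1-s)}.$$

Thus $C^*/\bar C=q_1^2/x_1+q_2^2/x_2+Pq_3/g(q_3)\to3/(8s(1-s))$.

**The case $s<1/2$.** Let $I$ be the compact interval of those $P\ge1$ that satisfy (13). On $I$ we have $T<2s$, so

$$\frac{P-1}{a(T)}=1+\frac1{sT}-\frac1{T^2}$$

is strictly increasing. It runs from $0$ to $1/s$. For each integer $2\le j\le1/s$, let $P_j$ be the point where it equals $j$. There $\tau=0$ and $T=s(1+(j-1)T^2)$, so $T=T_j$ and $F(P_j)=R_j$. The Appendix shows that $F(P)\le\max_jR_j$ for every admissible $P$. By (11), this proves the upper bound.

For tightness, take $j$ customers of share $s$ and split any remaining share equally among $L$ others. Let $L\to\infty$. The price stays in $I$, so the small customers have $\tau_i\to0$, and their total contribution to each sum in (9) involving $a$ or $w$ vanishes. Every limit point of the price therefore solves $P-1=ja(T)$ in $I$. Hence $P\to P_j$ and $C^*/\bar C\to R_j$. ∎

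As $s\to0$, we have $R_j=1+s^2\cdot js(1-js)+O(s^3)$ uniformly in $j$. Thus $Q(s)=1+s^2/4+O(s^3)$.

## V. Numerical Comparison

The table evaluates the formulas to three decimals. By Theorems 2 and 3, every entry in the last three rows is the exact worst case for its class of costs.

| Largest share $s$ | $1/10$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| Bound (1) | 1.125 | 1.500 | 2.000 | none | none |
| Degree at most 2, $\Lambda_2(s)$ | 1.039 | 1.125 | 1.202 | 2.000 | 2.667 |
| Linear, $\Lambda_1(s)$ | 1.028 | 1.086 | 1.134 | 1.500 | 1.500 |
| Purely quadratic, $Q(s)$ | 1.003 | 1.026 | 1.058 | 1.500 | 2.000 |

At $s=1/3$, for example, (1) allows the cost to double. For costs of degree at most $2$, the worst increase is about 20%.

## VI. Conclusion

The largest market share and the elasticity of the costs together give sharp bounds on the efficiency loss of linear supply function bidding. For costs of bounded degree, the loss stays bounded for each fixed $s<1$, even though the price ratio can diverge once $s\ge1/2$.

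One case is not settled exactly. Suppose $s<1/2$ and $1/s$ is not an integer. For costs of degree at most $m$ and shares at most $s$, we show only that the worst ratio lies between $\Lambda_m(1/\lceil1/s\rceil)$ and $\Lambda_m(s)$.

## Appendix

Fix $s<1/2$. We show that $F(P)\le\max_{2\le i\le1/s}R_i$ for all admissible $P$. The functions $F$ and $j\rho(T)+\rho(\tau)$ are continuous in $P$, so $F$ attains its maximum on the admissible set. Suppose that a maximizer $P$ has $F(P)>\max_iR_i$, and let $T,j,\tau$ be given by (10).

**Step 1: locating the maximizer.** Since $w=(1-\tau)a$, on $I$ we have

$$F(P)\le\tilde F(P):=P\big(1-(P-1)(1-T)\big),$$

with equality at each $P_i$. With $r=\rho(T)$,

$$\tilde F-1=(P-1)\Big(1-\frac rs\Big)=\frac{r(1-r)-s(1-2r)}{s^2}\cdot\frac{s-r}{1-2r}.$$

In the interior of $I$, the last two factors are positive and concave in $r$. So $\log(\tilde F-1)$ is concave in $r$, which increases with $P$. Using $dr/dP=s(1-T)^2/(1+T^2)$, we find that $\tilde F'(P_i)$ has the sign of $D_i(T_i)$, where

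$$D_i(z)=(1+z)(1+z^2)-iz(2-z+z^2).$$

Since $D_2(z)=(1-z)^3>0$, the function $\tilde F$ increases up to $P_2$. As $\tilde F(P)>\tilde F(P_i)$ for all $2\le i\le1/s$, we conclude that $j\ge2$, $\tau>0$ and $D_j(T_j)>0$.

In particular, $j$ is constant near $P$, and $F$ is smooth there. Write

$$F=PG,\qquad A=a(T)=\sqrt{s^2P^2+\tfrac14}-\tfrac12,\qquad\alpha=a(\tau)=P-1-jA.$$

With $\lambda:=j\,dA/dP=2jsT/(1+T^2)$, we have

$$G'=-\lambda\beta(T)-(1-\lambda)\beta(\tau).\tag{14}$$

**Step 2: excluding $j\ge3$.** The polynomial $D_3(z)=1-5z+4z^2-2z^3$ is decreasing and is negative at $1/4$. Since $D_3(T_j)\ge D_j(T_j)>0$, we get $T_j<1/4$ and

$$s\le T_j/(1+2T_j^2)<2/9 .$$

If $j=3$, this gives $js<2/3$. If $j\ge4$, we use $D_4(z)=1-7z+5z^2-3z^3$, which is decreasing and is negative at $1/6$. Then $T_j<1/6$, and

$$js\le jT_j<\frac{(1+T_j)(1+T_j^2)}{2-T_j+T_j^2}<\frac{259}{402}<\frac23 .$$

In both cases $(j+1)s<1$. So (12) is strict, and $P$ is an unconstrained local maximum of $F$. Also $0<\lambda<1$, and $T<2/7$ by (13).

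Let $W$ denote $w$ as a function of $a$. Since $W$ is concave and $A$ is convex in $P$,

$$G''=-jW''(A)(A')^2+jA''\big(\beta(\tau)-\beta(T)\big)-W''(\alpha)(1-\lambda)^2\ge-W''(\alpha)(1-\lambda)^2 .$$

The ratio

$$\frac{-W''(\alpha)}{\beta(\tau)}=\frac{3(1-\tau)(1+\tau)^3}{2\tau(2+\tau)}$$

decreases on $(0,1/2]$, so it is at least its value at $T$. By (14), $G'\ge-\beta(\tau)$. Using $F''=2G'+PG''$ and $P=Y(T)/s$, we obtain

$$\frac{F''(P)}{\beta(\tau)}\ge-2+\frac{3}{2s}\cdot\frac{(1-\lambda)^2(1+T)^2}{2+T}.$$

On $[0,2/7]$ we have $(1+T)/(1+T^2)\le63/53$. With $js<2/3$, this gives $(1-\lambda)(1+T)\ge1-\frac{31}{53}T>0.83$. Therefore

$$\frac{F''(P)}{\beta(\tau)}>-2+\frac{27}4\cdot\frac7{16}\cdot0.83^2>0,$$

which is impossible at a local maximum.

**Step 3: excluding $j=2$.** Let $f(z)=1+2z^3/(1+z)^2$, so that $R_2=f(T_2)$. Expanding $F=(1+2A+\alpha)(1-2w(T)-w(\tau))$ gives

$$F(P)=f(T)+\alpha\Big[\frac{T(1-3T)}{1+T}-w(\tau)-(T-\tau)\frac{1+T^2}{1-T^2}\Big].\tag{15}$$

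By (10),

$$T_2+\frac1{T_2}=\frac1s=T+\frac1T+\alpha\,\frac{1-T^2}{T}.$$

The derivative of $f(z)$ with respect to $z+1/z$ has absolute value $2z^4(3+z)/((1+z)^4(1-z))$, which increases on $(0,1)$. Since $T_2<T$,

$$f(T)-R_2\le\alpha\,\frac{2T^3(3+T)}{(1+T)^3}.\tag{16}$$

Combine (15), (16) and $F(P)>R_2$. With $E=1-2T-T^2-2T^3$, the result is

$$(T-\tau)\frac{1+T^2}{1-T^2}-\big(w(T)-w(\tau)\big)<\frac{TE}{(1+T)^3}.$$

The left side is at least $(T-\tau)/(1+T)^2$, because $w'(z)=1-(1+z)^{-2}$ is increasing. Hence

$$0<\eta:=1-\frac\tau T<\frac{E}{1+T}.\tag{17}$$

In particular $E>0$, so $T<0.38$. Then $2\rho(T)+\rho(\tau)<3\rho(T)<1$. So (12) is strict, and $F'(P)=0$.

We now show that $F'(P)>0$. Put $J=2T^2/(1+T^2)$. Then $P\lambda=2J/(1-T^2)$ and $P(1-\lambda)=1/(1-\tau^2)-J$. By (14), $F'(P)=G+PG'=\psi(\tau)$, where

$$\psi(z)=\frac{z(3-z)}{2(1+z)}+J\beta(z)-J\,\frac{3-T}{1+T}.$$

Since $T<0.38$ and $J<1$, we have $\psi''(z)=-4/(1+z)^3+3Jz<0$ on $[0,T]$. With $\kappa=T/(2(1+T)(1+T^2))$, substitution gives

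$$\begin{aligned}\psi(0)&=-8\kappa T(1-T),\\ \psi(T)&=\kappa\big[3(1-T)E+2T^2(1+T)(1-3T+T^2)\big]\ge3\kappa(1-T)E .\end{aligned}$$

The inequality holds because $1-3T+T^2>0$ for $T<0.38$. By (17), $1-\eta>3T/(1+T)$. Concavity of $\psi$ now yields

$$F'(P)\ge(1-\eta)\psi(T)+\eta\psi(0)>\kappa(1-T)\,\frac{9TE-8TE}{1+T}>0.$$

This contradicts $F'(P)=0$ and completes the proof. ∎
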